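\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\SoftMax}{SoftMax}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\sepa}{sep}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title[Position is worth exactly two layers]{For equivariant splines, position is worth exactly two layers of ReLU attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Liu showed that every max--min of polynomials is a ReLU-activated transformer encoder. Their construction uses bias matrices that tell each token its position. We determine the exact worst-case cost in depth of withholding this information. If a $t$-layer ReLU-encoder computes a permutation-equivariant function, then an encoder with no positional information computes the same function with $t+2$ layers and polynomially larger size. The original encoder may use absolute, relative, or rotary positions, or masks. Conversely, for every $t \ge 1$ and every sequence length $p \ge 7\cdot 3^t-6$, there is an equivariant $t$-layer encoder that no position-free encoder with $t+1$ layers computes, whatever its size. We deduce that position-free encoders are precisely the equivariant max--mins of polynomials. For polynomials of degree $k$ and lengths $p>14k$, the worst-case number of layers is exactly $2+\lceil\log_3(2k+1)\rceil$. All results concern exact representation at a fixed sequence length, without layer normalization, and with feed forward networks of any depth between attention modules.
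\end{abstract}
\maketitle

Attention \cite{vaswani2017} treats the columns of its input $X \in \R^{n\times p}$ alike. Unless it is told their positions, a transformer encoder $f$ is therefore \emph{equivariant}:
\begin{equation}\label{eq:equiv}
f(XP)=f(X)P \quad\text{for every permutation matrix } P.
\end{equation}
Positions are indispensable for a function that violates \eqref{eq:equiv}. They can also help with a function that satisfies it, since a symmetric answer may be reached through asymmetric steps. We will measure this help exactly for $\ReLU$-activated attention. It saves at most two layers, and at every depth there are functions for which it saves two.

The question arises from the work of Lai, Lim, and Liu \cite{LLL}. They proved that $\ReLU$-encoders are splines and that every max--min of polynomials is a $\ReLU$-encoder. Their model sets position encodings aside as auxiliary, but its queries, keys, and values have the form
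\begin{equation}\label{eq:bias}
X \mapsto AX+B
\end{equation}
with an arbitrary bias \emph{matrix} $B$. The heads in \cite[Lemma~3.6]{LLL} take biases with a single nonzero entry, in order to read from one specified column and write to another. So the positions are still present, inside $B$. An ordinary linear layer,
\begin{equation}\label{eq:nobias}
X \mapsto AX+[b,\dots,b],
\end{equation}
cannot address a column in this way. How much of the correspondence between splines and encoders survives when \eqref{eq:bias} is replaced by \eqref{eq:nobias}?

We will show that everything compatible with \eqref{eq:equiv} survives. Call an encoder built from \eqref{eq:nobias} \emph{position-free}. Theorem~\ref{thm:upper} turns any equivariant $t$-layer encoder into a $(t+2)$-layer position-free encoder of polynomially larger size. The two agree on all of $\R^{n\times p}$, including inputs with repeated columns. Theorem~\ref{thm:lower} shows that, for $p>14k$, a certain product of $k$ order statistics needs $2+\log_3(2k+1)$ position-free layers. This bound allows any number of heads and any feed forward networks. It implies that $t+2$ cannot be lowered to $t+1$ for any $t$.

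\subsection{Understanding position via splines}

The reach of \cite{LLL} has since been clarified in two directions. Lai and Lim \cite{LL} showed that every spline on a hyperplane partition is a max--min of polynomials, and hence an encoder. Lai, Lim, and Ren \cite{LLR} disproved the Pierce--Birkhoff conjecture, so some semialgebraic splines are not encoders. Both refer to the model \eqref{eq:bias}. De Feo's exact realization of neural networks by $\SoftMax$-transformers \cite{deFeo} also uses positions. Without positions, Yun et al.\ \cite{Yun} showed that transformers approximate continuous equivariant functions, using a depth that grows with the accuracy. A causal mask lets a transformer recover positions \cite{Kaz}, but an unmasked encoder has no such asymmetry to exploit. We have not found in the literature a bound on the depth needed to remove positions from a general encoder while preserving its function.

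The natural first attempt is to sort the columns and use ranks as positions. This meets two obstacles. For $n\ge2$, Dym, Lawrence, and Siegel \cite{DLS} showed that there is no continuous way to put the columns in a canonical order. Even for $n=1$, the rank of a column jumps when it passes another column, whereas an encoder is continuous.

For the first obstacle we borrow the idea of sorting along many directions from \cite{BHS,DLS}, and combine the results with a median. For the second we construct a \emph{quadrature rule}. After two layers, column $j$ holds points $\xi_{0j},\dots,\xi_{qj}\in\R^n$ such that, for most choices of two auxiliary parameters,
\begin{equation}\label{eq:introquad}
\Psi(\text{column of rank } r)=\sum_{l=0}^q w_{rl}\sum_{j=1}^p\Psi(\xi_{lj})
\end{equation}
for \emph{every} function $\Psi$, with constant weights $w_{rl}$. The left side addresses one column. The right side only sums over all columns, which position-free attention can do. Since $\Psi$ is arbitrary, the same points serve in every later layer, and the two layers are paid only once.

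The closest precursors of our lower bound are due to Amir et al.\ \cite{Amir} and Reshef and Dym \cite{RD}. They showed that one round of piecewise linear pooling, over single points or over tuples shorter than the input, is not injective on multisets. We take from them the idea of moving a tight group of points while holding a few statistics fixed. Here the group must remain hidden through two rounds of cubic attention, with an arbitrary neural network in between, and we need $k$ such groups that move independently.

\section{Mathematical description of the encoders}\label{sec:math}

\subsection{Notations}

We write $X=[x_1,\dots,x_p]\in\R^{n\times p}$ and assume $p\ge2$ throughout. The $j$th column of $f(X)$ is $f(X)_j$. We write $x^+=\ReLU(x)$, and $\|\cdot\|$ for the largest absolute value of an entry. Maxima, minima, and medians of vectors are taken entrywise. The entries of $x\in\R^{1\times p}$ in increasing order are $x_{(1)}\le\dots\le x_{(p)}$. We set
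\[
k_s\coloneqq(3^s-1)/2,\qquad\text{so that}\quad k_0=0,\quad k_{s+1}=3k_s+1.
\]

A \emph{neural network} is a composition of any number of affine maps and entrywise $\ReLU$s. We have $x=x^+-(-x)^+$ and $\max(x,y)=y+(x-y)^+$. So any sequence of affine operations, maxima, and minima is a neural network of size polynomial in the number of operations and inputs. This includes medians and other order statistics, by way of a sorting network.

\subsection{Attention and encoders}

A \emph{head} maps $[u_1,\dots,u_p]$ to the matrix whose $j$th column is
\begin{equation}\label{eq:head}
\sum_{i=1}^p V_{ij}(u_i)\bigl(K_{ij}(u_i)^\tp Q_{ij}(u_j)\bigr)^+,
\end{equation}
where the \emph{value}, \emph{key}, and \emph{query} maps $V_{ij},K_{ij},Q_{ij}$ are affine. A \emph{layer} stacks the outputs of finitely many heads and then applies a neural network $\varphi_j$ to column $j$, for each $j$.

\begin{definition}[Encoders]\label{def:enc}
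A composition of $t\ge1$ layers is a $t$-layer \emph{untied encoder}. It is called
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item an \emph{encoder} if in each layer $\varphi_j$ is independent of $j$, and the values, keys, and queries are the columns of maps of the form \eqref{eq:bias};
\item a \emph{position-free encoder} if in each layer $V_{ij},K_{ij},Q_{ij},\varphi_j$ are independent of $i$ and $j$.
\end{enumerate}
Its \emph{size} is the total number of entries in its weight matrices and biases.
\end{definition}

Item (i) is the $\ReLU$-encoder of \cite[Sections~1.4 and 1.9]{LLL}. Item (ii) is its special case \eqref{eq:nobias}, and always satisfies \eqref{eq:equiv}. Untied encoders cover the usual positional schemes. An additive encoding changes the biases, and a rotary encoding rotates $K_{ij}$ and $Q_{ij}$. A relative bias appends a constant coordinate to $K_{ij}$ and $Q_{ij}$, and a mask sets some $V_{ij}$ to zero. Our upper bound holds for all untied encoders, while the examples for our lower bound are encoders in the sense of (i).

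\subsection{Elementary heads and residual connection}\label{sec:elem}

Let $a_j,b_j,c_j$ be the values at column $j$ of three affine functions. One position-free layer can place any of
\begin{equation}\label{eq:elem}
\sum_{i=1}^p a_ib_ic_j,\qquad \sum_{i=1}^p(a_j-a_i)^+,\qquad \sum_{i=1}^p|a_i|
\end{equation}
in column $j$. The first is the difference of two heads with value $a$, key $b$, and query $\pm c$. The second has value $1$, key $(1,-a)$, and query $(a,1)$. The third is the sum of two heads with value $1$, key $\pm a$, and query $1$.

Taking $a=1/p$ and $b=1$ in the first expression copies $c_j$ to the next layer. We will carry earlier results forward in this way without comment. In particular, residual connections do not enlarge any class in Definition~\ref{def:enc} at any depth. Stacking heads also lets us run several position-free encoders in parallel. As in \cite{LLL}, there is no layer normalization.

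\subsection{Max-definable functions}

A function is \emph{max-definable} if its entries are generated from constants and the entries of $X$ by sums, products, and maxima. Every untied encoder is max-definable by construction. We call a function a \emph{max--min of degree $k$} if each of its entries has the form $\max_a\min_b \pi_{ab}$, for finitely many polynomials $\pi_{ab}$ of degree at most $k$. The following known results are needed only for Corollaries~\ref{cor:class} and \ref{cor:degree}.

\begin{theorem}[Henriksen--Isbell; Lai--Lim]\label{thm:known}\hfill
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item\label{it:HI} Every max-definable function is a max--min of some degree \cite{HI}.
\item\label{it:LL} Every continuous piecewise polynomial of degree at most $k$, on a partition cut out by finitely many hyperplanes, is a max--min of degree $2k+1$ \cite[Theorem~4.2]{LL}.
\end{enumerate}
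\end{theorem}

\section{Clusters}\label{sec:clusters}

This section constructs the quadrature rule \eqref{eq:introquad}. The idea is to travel from the mean of all columns to one specified column, through the means of smaller and smaller clusters containing it. Each step is taken jointly by all members of a cluster, so no column needs to know its own rank.

\subsection{Scalar columns}

Let $z_1\le\dots\le z_p$. An \emph{interval} is a set $G=\{a,\dots,b\}\subseteq\{1,\dots,p\}$ with $a \le b$. It is \emph{proper} if it is not the whole set. Its width and separation are
\[
\wid(G)\coloneqq z_b-z_a,\qquad \sepa(G)\coloneqq\min(z_a-z_{a-1},\,z_{b+1}-z_b).
\]
Here and below, terms with index $0$ or $p+1$ are omitted, and the whole set has separation $\infty$. Let $\kappa\coloneqq2p^2$.

\begin{lemma}[Distances and means in two layers]\label{lem:scalar}
There is a two-layer position-free encoder on $\R^{1\times p}$, of size polynomial in $p$, whose $j$th column holds a number $d_{rj}$ for each $r=1,\dots,p$ and a number $m_{Gj}$ for each interval $G$, with the following properties. If the input satisfies $z_1\le\dots\le z_p$, then
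\begin{enumerate}[label=\upshape(\roman*),nosep]
\item\label{it:dist} $|z_j-z_r|\le d_{rj}\le\kappa|z_j-z_r|$ for all $r$ and $j$;
\item\label{it:mean} $m_{Gj}=|G|^{-1}\sum_{i\in G}z_i$ whenever $j\in G$ and $\sepa(G)\ge2p\wid(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in\{0,\frac12,1,\dots,p\}$, let
\[
F_\lambda(z)\coloneqq\sum_{i=1}^p(z-z_i)^+-\lambda z,\qquad
D_\lambda(j)\coloneqq\sum_{i=1}^p\bigl(F_\lambda(z_j)-F_\lambda(z_i)\bigr)^+.
\]
By \eqref{eq:elem}, the first layer can compute all $F_\lambda(z_j)$ and the second all $D_\lambda(j)$. With $G=\{a,\dots,b\}$, the outputs are
\[
d_{rj}\coloneqq2D_{r-1/2}(j),\qquad
m_{Gj}\coloneqq z_j+\frac2{|G|}\bigl(D_a(j)-D_{a-1/2}(j)+D_{b-1/2}(j)-D_{b-1}(j)\bigr).
\]

Away from the points $z_i$, the slope of $F_\lambda$ at $z$ is $\#\{i:z_i<z\}-\lambda$, which lies in $[-p,p]$. For $\lambda=r-\frac12$ it is at most $-\frac12$ to the left of $z_r$ and at least $\frac12$ to the right. So the term $i=r$ is a largest term of $D_\lambda(j)$, and it lies between $\frac12|z_j-z_r|$ and $p|z_j-z_r|$. This proves \ref{it:dist}.

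Now let $j$ and $G$ be as in \ref{it:mean}, and let $\lambda\in\{b-1,b-\frac12\}$. Then $F_\lambda$ is nonincreasing to the left of $z_b$ and has slope at least $\frac12$ to the right. For $i>b$,
\[
F_\lambda(z_i)\ge F_\lambda(z_b)+\tfrac12\sepa(G)\ge F_\lambda(z_b)+p\wid(G)\ge F_\lambda(z_j).
\]
Hence $D_\lambda(j)=\sum_{j<i\le b}\bigl(F_\lambda(z_j)-F_\lambda(z_i)\bigr)$, and subtracting gives
\[
D_{b-1/2}(j)-D_{b-1}(j)=\frac12\sum_{j<i\le b}(z_i-z_j).
\]
For $\lambda\in\{a-\frac12,a\}$, the function $F_\lambda$ is nondecreasing to the right of $z_a$ and has slope at most $-\frac12$ to the left. The same argument gives
\[
D_a(j)-D_{a-1/2}(j)=\frac12\sum_{a\le i<j}(z_i-z_j).
\]
Adding the last two displays proves \ref{it:mean}.
\end{proof}

\subsection{Vector columns}

To apply Lemma~\ref{lem:scalar} to $X\in\R^{n\times p}$, we need a direction along which to order the columns and a threshold for deciding which intervals are well separated. Our \emph{directions} and \emph{thresholds} are
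\[
\omega=R\,(1,\tau,\dots,\tau^{n-1}),\quad \tau=1,\dots,2np^2+1;\qquad
\Lambda=(8\kappa^2)^l,\quad l=1,\dots,2p^2+1.
\]
Any $n$ directions are linearly independent. We may therefore fix $R>0$ so large that, for every $v\in\R^n$, at most $n-1$ directions satisfy $|\omega^\tp v|<2\|v\|$.

\begin{definition}[Good pair]\label{def:good}
Given $X$ and a pair $(\omega,\Lambda)$, number the columns so that $z_i\coloneqq\omega^\tp x_i$ is nondecreasing. An interval $G$ is a \emph{cluster} if $\sepa(G)>2\kappa\Lambda\wid(G)$. The pair is \emph{good} for $X$ if
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item\label{it:dir} $\|x_i-x_j\|\le\frac12|z_i-z_j|$ for all $i$ and $j$;
\item\label{it:gap} every interval $G$ that is not a cluster has $\sepa(G)\le\Lambda\wid(G)/(4\kappa)$.
\end{enumerate}
\end{definition}

Goodness does not depend on the original order of the columns. The usual pigeonhole argument over scales shows that it is common.

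\begin{lemma}\label{lem:majority}
For every $X$, more than half of the pairs $(\omega,\Lambda)$ are good.
\end{lemma}

\begin{proof}
At most $(n-1)\binom p2$ directions violate \ref{it:dir}, which is less than a quarter of them. Fix one of the others. An interval of width zero never violates \ref{it:gap}. An interval $G$ of positive width does so only if
\[
\Lambda/(4\kappa)<\sepa(G)/\wid(G)\le2\kappa\Lambda.
\]
These ranges are disjoint for distinct thresholds. So at most $\binom p2$ thresholds violate \ref{it:gap}, again less than a quarter. The proportion of good pairs thus exceeds $9/16$.
\end{proof}

We write $\bar x_G\coloneqq|G|^{-1}\sum_{i\in G}x_i$. Note that the whole set is always a cluster.

\begin{lemma}[Tree of clusters]\label{lem:tree}
Let $(\omega,\Lambda)$ be good for $X$, with the columns numbered as in Definition~\ref{def:good}.
\begin{enumerate}[label=\upshape(\roman*),nosep]
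\item\label{it:nest} Any two clusters are nested or disjoint.
\item\label{it:leaf} The smallest cluster $G$ containing $r$ has $\bar x_G=x_r$.
\item\label{it:parent} If $G$ is a proper cluster and $\widehat G$ is the smallest cluster strictly containing it, then $\|\bar x_G-\bar x_{\widehat G}\|\le\Lambda^p\sepa(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If two clusters $G,G'$ overlap without being nested, then each contains both ends of a gap bordering the other. This gives $\sepa(G)\le\wid(G')<\sepa(G')\le\wid(G)<\sepa(G)$, which is impossible.

The set $\{i:z_i=z_r\}$ is a cluster, and all its columns equal $x_r$ by Definition~\ref{def:good}\ref{it:dir}. This proves \ref{it:leaf}.

For \ref{it:parent}, enlarge $G$ repeatedly by adjoining its nearer neighbor, and stop on reaching another cluster. Each step adds the current separation to the width. After the first step the width is at most $2\sepa(G)$. By Definition~\ref{def:good}\ref{it:gap}, each further step multiplies it by at most $1+\Lambda/(4\kappa)\le\Lambda$. The cluster reached contains $\widehat G$, so $\wid(\widehat G)\le2\Lambda^p\sepa(G)$. Finally, $\|\bar x_G-\bar x_{\widehat G}\|\le\frac12\wid(\widehat G)$ by Definition~\ref{def:good}\ref{it:dir}.
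\end{proof}

\subsection{Quadrature rule}

List all intervals as $G_0,G_1,\dots,G_q$ in order of nonincreasing cardinality. Thus $G_0$ is the whole set and $q+1=p(p+1)/2$. Define rational numbers $w_{rl}$, which depend only on $p$, by the following identity in indeterminates $Z_0,\dots,Z_q$:
\begin{equation}\label{eq:weights}
\sum_{l=0}^q w_{rl}Z_l=\frac{Z_0}p+\sum_{l\ge1:\ r\in G_l}\frac{Z_l-Z_{l-1}}{|G_l|}.
\end{equation}

\begin{lemma}[Quadrature in two layers]\label{lem:quad}
For each pair $(\omega,\Lambda)$ there is a two-layer position-free encoder on $\R^{n\times p}$, of size polynomial in $n$ and $p$, whose $j$th column holds $d_{1j},\dots,d_{pj}\in\R$ and $\xi_{0j},\dots,\xi_{qj}\in\R^n$ with the following properties. If the pair is good for $X$ and $\omega^\tp x_1\le\dots\le\omega^\tp x_p$, then
\begin{equation}\label{eq:dist}
d_{jj}=0,\qquad d_{rj}\ge\|x_r-x_j\|\qquad\text{for all } r \text{ and } j,
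\end{equation}
and every function $\Psi$ from $\R^n$ to a real vector space satisfies
\begin{equation}\label{eq:quad}
\Psi(x_r)=\sum_{l=0}^q w_{rl}\sum_{j=1}^p\Psi(\xi_{lj}),\qquad r=1,\dots,p.
\end{equation}
\end{lemma}

\begin{proof}
We first describe the encoder. Apply Lemma~\ref{lem:scalar} to the row $z=\omega^\tp X$ to obtain $d_{rj}$ and $m_{Gj}$. In parallel, apply it to the rows $z^\nu=(\omega+e_\nu)^\tp X$ to obtain $m^\nu_{Gj}$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Let $\mu_{Gj}\in\R^n$ have entries $m^\nu_{Gj}-m_{Gj}$. For a proper interval $G=\{a,\dots,b\}$, let
\[
\gamma_{Gj}\coloneqq\bigl(\min(d_{a-1,j},d_{b+1,j})-\Lambda\max(d_{aj},d_{bj})\bigr)^+.
\]
Write $\clip(v,\gamma)\coloneqq\max(\min(v,\gamma),-\gamma)$, applied to each entry of $v$, and define
\begin{equation}\label{eq:nodes}
\xi_{0j}\coloneqq\mu_{G_0j},\qquad
\xi_{lj}\coloneqq\xi_{l-1,j}+\clip\bigl(\mu_{G_lj}-\xi_{l-1,j},\,2\Lambda^p\gamma_{G_lj}\bigr).
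\end{equation}
These are polynomially many affine operations, maxima, and minima within one column. We absorb them into the neural network of the second layer.

Now let $X$ be as in the statement. Then \eqref{eq:dist} follows from Lemma~\ref{lem:scalar}\ref{it:dist} and Definition~\ref{def:good}\ref{it:dir}. The latter also shows that each $z^\nu_{i+1}-z^\nu_i$ lies between $\frac12$ and $\frac32$ times $z_{i+1}-z_i$. So each $z^\nu$ is nondecreasing. Since $2\kappa\Lambda\ge6p$, every cluster satisfies the separation hypothesis of Lemma~\ref{lem:scalar}\ref{it:mean} for $z$ and for all $z^\nu$. Hence
\begin{equation}\label{eq:means}
\mu_{Gj}=\bar x_G\quad\text{if } G \text{ is a cluster containing } j.
\end{equation}

We claim that for every proper interval $G$,
\begin{equation}\label{eq:gate}
\gamma_{Gj}\ge\tfrac12\sepa(G)\ \text{ if } G \text{ is a cluster containing } j,\qquad \gamma_{Gj}=0\ \text{ otherwise}.
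\end{equation}
Let $A\coloneqq\min(|z_j-z_{a-1}|,|z_j-z_{b+1}|)$ and $B\coloneqq\max(|z_j-z_a|,|z_j-z_b|)$. By Lemma~\ref{lem:scalar}\ref{it:dist},
\[
A-\kappa\Lambda B\le\gamma_{Gj}\le(\kappa A-\Lambda B)^+.
\]
Note that $\Lambda\ge4\kappa$. If $j\notin G$, then $A\le B$ and so $\gamma_{Gj}=0$. If $j\in G$, then
\[
\sepa(G)\le A\le\sepa(G)+\wid(G),\qquad \tfrac12\wid(G)\le B\le\wid(G).
\]
For a cluster this gives $A-\kappa\Lambda B\ge\frac12\sepa(G)$. For any other interval, Definition~\ref{def:good}\ref{it:gap} gives $\kappa A-\Lambda B\le(\Lambda/4+\kappa-\Lambda/2)\wid(G)\le0$. This proves \eqref{eq:gate}.

Next we show by induction that $\xi_{lj}$ is the mean of the smallest cluster among $G_0,\dots,G_l$ that contains $j$. For $l=0$ this is \eqref{eq:means}. Let $l\ge1$ and $G=G_l$. Unless $G$ is a cluster containing $j$, we have $\xi_{lj}=\xi_{l-1,j}$ by \eqref{eq:gate}. If $G$ is such a cluster, then by Lemma~\ref{lem:tree}\ref{it:nest} the earlier clusters containing $j$ are exactly those that strictly contain $G$. So $\xi_{l-1,j}=\bar x_{\widehat G}$. By \eqref{eq:means}, \eqref{eq:gate}, and Lemma~\ref{lem:tree}\ref{it:parent}, the clipping in \eqref{eq:nodes} has no effect, and $\xi_{lj}=\bar x_G$.

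Finally put $Z_l=\sum_j\Psi(\xi_{lj})$. We have shown that $Z_0=p\Psi(\bar x_{G_0})$ and that, for $G=G_l$ with $l\ge1$,
\[
\frac{Z_l-Z_{l-1}}{|G|}=
\begin{cases}
\Psi(\bar x_G)-\Psi(\bar x_{\widehat G})&\text{if } G \text{ is a cluster},\\
0&\text{otherwise}.
\end{cases}
\]
So the right side of \eqref{eq:weights} telescopes along the chain of clusters containing $r$. By Lemma~\ref{lem:tree}\ref{it:leaf}, its value is $\Psi(x_r)$.
\end{proof}

\section{Equivalence of encoders with and without position}\label{sec:equiv}

\subsection{Two extra layers are sufficient}

In the following simulation, each column tries out every position at each of its quadrature points. The rule \eqref{eq:quad} then extracts the contribution of the right column in the right position.

\begin{theorem}[Equivariant encoders as position-free encoders]\label{thm:upper}
Let $f:\R^{n\times p}\to\R^{m\times p}$ be a $t$-layer untied encoder of size $S$. If $f$ is equivariant, then $f$ is a $(t+2)$-layer position-free encoder whose size is bounded by a universal polynomial in $n$, $p$, and $S$.
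\end{theorem}

\begin{proof}
Let $V^h_{r'r},K^h_{r'r},Q^h_{r'r}$ be the maps of the $h$th head in layer $s$ of $f$, and let $\varphi_r$ be the neural networks of that layer. We suppress their dependence on $s$. For $\xi,\xi'\in\R^n$ and $r,r'\in\{1,\dots,p\}$, set $u^0_r(\xi;X)\coloneqq\xi$ and, for $s=1,\dots,t$,
\begin{align}
\Psi^{s,h}_{r'r}(\xi',\xi;X)&\coloneqq V^h_{r'r}\bigl(u^{s-1}_{r'}(\xi';X)\bigr)\Bigl(K^h_{r'r}\bigl(u^{s-1}_{r'}(\xi';X)\bigr)^\tp Q^h_{r'r}\bigl(u^{s-1}_r(\xi;X)\bigr)\Bigr)^+,\label{eq:psi}\\
u^s_r(\xi;X)&\coloneqq\varphi_r\biggl(\Bigl(\sum_{r'=1}^p\Psi^{s,h}_{r'r}(x_{r'},\xi;X)\Bigr)_h\biggr).\label{eq:probe}
\end{align}
Comparing with \eqref{eq:head}, we see by induction that $u^s_r(x_r;X)$ is column $r$ of the output of layer $s$. In particular, $u^t_r(x_r;X)=f(X)_r$.

For each pair $(\omega,\Lambda)$ we will construct a $(t+2)$-layer position-free encoder that outputs $f(X)$ whenever the pair is good for $X$. Both this encoder and $f$ are equivariant. So in checking its output we may assume $\omega^\tp x_1\le\dots\le\omega^\tp x_p$.

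\emph{The first two layers.} We use Lemma~\ref{lem:quad} and keep the input column as an additional point $\xi_{q+1,j}\coloneqq x_j$. Using \eqref{eq:elem}, we also place in every column the number $N$, defined as $1$ plus the sum of the absolute values of the entries of $X$.

\emph{The next $t$ layers.} We arrange that after $s+2$ layers, column $j$ holds
\begin{equation}\label{eq:state}
u^s_r(\xi_{lj};X),\qquad N^{3^s},\qquad N^{3^s-1}d_{rj},\qquad r=1,\dots,p,\quad l=0,\dots,q+1.
\end{equation}
This is already so for $s=0$. Suppose it holds for $s-1$. For each $(h,r',r,l',l)$, take the head that applies $V^h_{r'r}$ and $K^h_{r'r}$ to the block of rows labeled $(r',l')$ in \eqref{eq:state}, and applies $Q^h_{r'r}$ to the block labeled $(r,l)$. The labels specify rows, so this head is position-free. Its output in column $j$ is
\[
\sum_{i=1}^p\Psi^{s,h}_{r'r}(\xi_{l'i},\xi_{lj};X).
\]
With $X$ and $j$ fixed, apply \eqref{eq:quad} to the function $\Psi^{s,h}_{r'r}(\,\cdot\,,\xi_{lj};X)$. This gives
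\[
\sum_{l'=0}^q w_{r'l'}\sum_{i=1}^p\Psi^{s,h}_{r'r}(\xi_{l'i},\xi_{lj};X)=\Psi^{s,h}_{r'r}(x_{r'},\xi_{lj};X).
\]
The neural network of the new layer forms these linear combinations, sums over $r'$, and applies $\varphi_r$, in parallel for all $(r,l)$. By \eqref{eq:probe}, it obtains $u^s_r(\xi_{lj};X)$. The other entries of \eqref{eq:state} come from the first expression in \eqref{eq:elem}, with $a_i=N^{3^{s-1}}/p$, $b_i=N^{3^{s-1}}$, and $c_j$ the previous value of the entry.

\emph{The output.} Column $j$ now holds $u^t_r(x_j;X)$ for every $r$, and it has to select $r=j$. The function $u^t_r$ is continuous in $(\xi,X)$. Fixing which $\ReLU$s are active turns it into one of finitely many polynomials of degree at most $3^t$, and the active set is determined by the signs of finitely many polynomials. So along a line segment we may bound its derivative piece by piece. It follows that there is a constant $C \ge 0$, depending only on the given untied encoder, such that
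\[
\|u^t_r(\xi;Y)-u^t_r(\xi;Y')\|\le CM^{3^t-1}\|Y-Y'\|
\]
whenever $M\ge\max(1,\|\xi\|,\|Y\|,\|Y'\|)$.

Let $X'$ be $X$ with columns $r$ and $j$ exchanged. Equivariance gives $f(X)_j=f(X')_r=u^t_r(x_j;X')$. Since $\|X-X'\|=\|x_r-x_j\|$, we obtain from \eqref{eq:dist} that
\[
\|u^t_r(x_j;X)-f(X)_j\|\le CN^{3^t-1}d_{rj}.
\]
The right side vanishes for $r=j$. Writing $\mathbf 1$ for the vector of ones, we conclude that
\begin{equation}\label{eq:readout}
f(X)_j=\min_{r=1,\dots,p}\bigl(u^t_r(x_j;X)+CN^{3^t-1}d_{rj}\mathbf 1\bigr).
\end{equation}
This is a neural network applied to \eqref{eq:state}, and we absorb it into the last layer.

\emph{The median.} Run these encoders in parallel for all pairs $(\omega,\Lambda)$, and let the last neural network take the entrywise median of their outputs. By Lemma~\ref{lem:majority}, more than half of the outputs equal $f(X)$. So the median equals $f(X)$ for every $X$.

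There are $O(np^4)$ pairs. For each pair we use $O(p^6)$ heads for each head of $f$, and $O(p^2)$ copies of each $\varphi_r$. All remaining operations have size polynomial in $n,p,m,t$, and $m,t\le S$. This proves the size bound.
\end{proof}

Formula \eqref{eq:readout} is modeled on McShane's extension of Lipschitz functions \cite{McShane}. Note that only $f$ itself is assumed to be equivariant. Its individual layers need have no symmetry.

\subsection{Products of order statistics}\label{sec:example}

To show that Theorem~\ref{thm:upper} is sharp, we need functions that make full use of $t$ layers when positions are available.

\begin{lemma}[Max--mins as encoders]\label{lem:poly}
Let $t\ge1$. Every equivariant max--min of degree $k_t$ is a $t$-layer encoder.
\end{lemma}

\begin{proof}
Let $e_j$ be the $j$th standard basis vector of $\R^p$. We claim that after $s$ layers, column $j$ can hold $\mu(X)x_j$ and $\mu(X)e_j$ for every monomial $\mu$ of degree at most $k_s$. Summing the entries of the latter also gives $\mu(X)$. For $s=0$, the bias matrices of the first layer supply $e_j$.

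A monomial of degree at most $k_{s+1}=3k_s+1$ can be written as $y\mu\mu'\mu''$, where $\mu,\mu',\mu''$ have degree at most $k_s$ and $y$ is either $1$ or an entry $x_{\nu r}$. In the first case put $r=1$. Use the first expression in \eqref{eq:elem}, with $a_i=\mu$ or $a_i=\mu x_{\nu i}$ respectively. Let $b_i$ be the $r$th entry of $\mu'e_i$, and let $c_j$ be any entry of $\mu''x_j$ or $\mu''e_j$. Only $i=r$ contributes, and the claim follows for $s+1$.

Linear combinations of the entries of the vectors $\mu(X)e_j$ give arbitrary polynomials of degree at most $k_t$, chosen separately for each column. Let $v(X)$ list the monomials of degree at most $k_t$, and let $P_j$ exchange columns $1$ and $j$. Then $t$ layers can place $v(XP_j)$ in column $j$. If $f$ is as in the statement, then $f(X)_1=\varphi(v(X))$ for a neural network $\varphi$. Equivariance gives $f(X)_j=\varphi(v(XP_j))$, and we absorb $\varphi$ into the last layer.
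\end{proof}

Our examples involve one absolute constant, which we now fix. For $y\in\R^{10}$ and $l=1,\dots,10$, let
\begin{equation}\label{eq:gram}
g_l(y)\coloneqq\Bigl(1,\ y_l,\ \sum_{i\le l}(y_l-y_i),\ \sum_{i\le l}y_i(y_l-y_i)\Bigr)\in\R^4,\qquad
\Gamma(y)\coloneqq\sum_{l=1}^{10}g_l(y)g_l(y)^\tp,
\end{equation}
where $g_l(y)$ is a column vector. The matrix $\Gamma$ is symmetric and has a constant corner entry. It is therefore described by nine polynomials in ten variables, two of which are $\sum_l y_l$ and $\sum_l y_l^2$. Their Jacobian has a nonzero kernel over the field of rational functions. Clearing denominators gives a nonzero polynomial vector field $\chi$ on $\R^{10}$ such that $\Gamma$ is constant along its integral curves. Fix $\rho\in\{1,\dots,10\}$ for which $\chi_\rho$ is not the zero polynomial.

For $k\ge1$ and $p>14k$, let $r_c\coloneqq14c-12+\rho$ and define
\begin{equation}\label{eq:product}
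\Pi_k(x)\coloneqq x_{(r_1)}x_{(r_2)}\cdots x_{(r_k)},\qquad x\in\R^{1\times p}.
\end{equation}
This is a permutation-invariant spline of degree $k$ on the partition cut out by the hyperplanes $x_i=x_j$.

We also need a version that is a max--min of degree $k$. Start with the array of monomials $x_{i_1}\cdots x_{i_k}$. Take the $r_1$th smallest value over $i_1$, then the $r_2$th smallest over $i_2$, and so on. Let $f_k(x)\in\R^{1\times p}$ have the resulting number in every column. Order statistics are built from maxima and minima, which distribute over each other. So $f_k$ is an equivariant max--min of degree $k$. A positive factor can be pulled out of an order statistic, so every column of $f_k(x)$ equals $\Pi_k(x)$ for $x\in(0,1)^p$.

\subsection{Two extra layers are necessary}

Let $n=1$ and $p>14k$. Divide $\{1,\dots,p\}$ into consecutive \emph{blocks} $B_1,\dots,B_{k+1}$, the first $k$ of which have $14$ elements each. For $c\le k$, the middle ten indices of $B_c$ form its \emph{core}, so that $r_c$ is the $\rho$th index of this core. All other indices, including those in $B_{k+1}$, are \emph{guards}. Each core thus has two guards on either side within its block. A \emph{class} is a core or a single guard. Let
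\[
W\coloneqq\{x\in\R^p: x \text{ is constant on each core}\}.
\]

We will perturb a generic point of $W$. A polynomial that does not vanish identically on $W$ keeps its sign under such a perturbation. So it remains to understand those that do vanish on $W$; the same dichotomy is used in \cite[Proposition~6]{LLR}. The guards ensure that the ones we meet are zero everywhere.

Removing two indices $i,j$ that lie in different blocks cuts the blocks into \emph{runs} of consecutive indices. Call a polynomial \emph{tame} if, for some such $i$ and $j$, it is symmetric in the variables of each run, and each of its monomials involves at most two variables other than $x_i$ and $x_j$.

\begin{lemma}[Guards]\label{lem:guard}
A tame polynomial that vanishes on $W$ is zero.
\end{lemma}

\begin{proof}
For each block $B$, let $o_B$ be $x_i$ if $i$ lies in the core of $B$, let it be $x_j$ if $j$ does, and let it be $0$ otherwise. Substitute $x_l=o_B+y_l$ for $l\in B\setminus\{i,j\}$. This change of variables is invertible. The new polynomial is still symmetric in each run, and each of its monomials involves at most two of the $y_l$.

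Suppose it is nonzero. Every run that meets a core contains at least two guards. By symmetry, some monomial with a nonzero coefficient therefore involves no $y_l$ with $l$ in a core. So the polynomial remains nonzero when all such $y_l$ are set to zero. The resulting points lie in $W$, a contradiction.
\end{proof}

\begin{lemma}[Parameters hidden from two layers]\label{lem:hidden}
Let $\varepsilon$ be a two-layer position-free encoder on $\R^{1\times p}$. There are a nonempty open box $\Theta\subseteq\R^k$ and a continuous map $x:\Theta\to(0,1)^p$ such that
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item\label{it:param} $x_1(\theta)<\dots<x_p(\theta)$, and $x_{r_c}(\theta)=\theta_c$ for $c=1,\dots,k$;
\item\label{it:blind} $\varepsilon(x(\theta))_j$ depends only on $\theta_c$ if $j\in B_c$ with $c\le k$, and is constant if $j\in B_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
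\emph{The first attention module.} Each of its output entries in column $j$ has the form $\sum_i v(x_i)\sigma(x_i,x_j)^+$, where $v$ is affine and $\sigma$ is affine in each argument. If $\sigma(z,z)$ vanishes identically, then $\sigma(x,y)$ is a constant multiple of $y-x$.

Choose generic points $0<z_1<\dots<z_{k+1}<1$ and small disjoint open intervals $J_c\subseteq(0,1)$ around them. We can then ensure that each $\sigma$ has constant sign on each $J_{c'}\times J_c$, except when $c'=c$ and $\sigma$ is a multiple of $y-x$. Let
\[
\Omega\coloneqq\{x\in\R^p: x_1\le\dots\le x_p,\ x_i\in J_c\text{ for all } c \text{ and all } i\in B_c\}.
\]
This set is convex with nonempty interior, and $\Omega\cap W$ has nonempty interior in $W$. Using $(x-y)^+=(y-x)^+-(y-x)$, we see that on $\Omega$ each output entry in column $j\in B_c$ equals
\begin{equation}\label{eq:adm}
\sum_{c'=1}^{k+1}\sum_{i\in B_{c'}}P_{c'}(x_i,x_j)+\sum_{i\in B_c,\ i\le j}(\alpha+\beta x_i)(x_j-x_i).
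\end{equation}
Here $\alpha,\beta\in\R$, and each $P_{c'}$ is a polynomial of degree at most two in its first argument and at most one in its second.

Call a family of polynomials $(a_1,\dots,a_p)$ \emph{admissible} if each $a_j$ has the form \eqref{eq:adm}, with $P_1,\dots,P_{k+1},\alpha,\beta$ depending only on the class of $j$. Every output row of the first attention module is admissible on $\Omega$. The following properties are read off from \eqref{eq:adm}.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item\label{it:space} Admissible families form a vector space containing the constants. Replacing the members indexed by one class with zero preserves admissibility.
\item\label{it:agree} Members indexed by the same class agree on $W$.
\item\label{it:tame} Each member is tame. For fixed $i,j$ in different blocks, so is any sum of products $a_ib_j$ of members of admissible families.
\end{enumerate}

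\emph{Freezing signs.} Let $U\subseteq\R^p$ be an open set meeting $\Omega\cap W$, and consider finitely many tame polynomials that agree on $W$. We claim that $U$ can be shrunk, still meeting $\Omega\cap W$, so that they are all nonnegative on $U$ or all nonpositive on $U$. If they vanish on $W$, they are zero by Lemma~\ref{lem:guard}. Otherwise their common value is nonzero at some point of $U\cap\Omega\cap W$, since this set has nonempty interior in $W$. A small neighborhood of that point then works.

Start with $U=\R^p$ and go through the $\ReLU$s of the first neural network in order. If the input of a $\ReLU$ is admissible on $\Omega\cap U$, then \ref{it:agree} and \ref{it:tame} let us freeze its sign on each class in turn. By \ref{it:space}, its output is admissible on the new $\Omega\cap U$. After finitely many steps, every row of the output $[u_1,\dots,u_p]$ of the first layer is admissible on $\Omega\cap U$.

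Next take a head $(V,K,Q)$ of the second layer and two classes $I,I'$ in different blocks. The polynomials $K(u_i)^\tp Q(u_j)$, for $i\in I$ and $j\in I'$, are tame and agree on $W$. Freeze their signs for every such head and ordered pair of classes. On $\Omega\cap U$, the contribution of $I$ to column $j\in I'$ of that head is now either identically zero or identically equal to
\begin{equation}\label{eq:contrib}
\Bigl(\sum_{i\in I}V(u_i)K(u_i)^\tp\Bigr)Q(u_j).
\end{equation}

\emph{Moving the cores.} The set $\Omega\cap U$ has nonempty interior in $\R^p$. Choose an interior point such that $\chi_\rho$ is nonzero at each of its $k$ core vectors. Keep the guards fixed, and move each core independently along an integral curve of $\chi$. Locally we may parameterize the curve of the $c$th core by its $\rho$th coordinate $\theta_c$. On a small box $\Theta$ this gives a map $x(\theta)$ into the interior of $\Omega\cap U$ that satisfies \ref{it:param}.

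The matrix $\Gamma$ of each core is independent of $\theta$, and hence so are the sum and the sum of squares of that core. For a guard $j$, the expression \eqref{eq:adm} depends on the cores only through these two sums. So $u_j$ is constant.

Now let $j$ be the $l$th index of the core of $B_c$, and let $y$ be the vector of values on that core. The first sum in \eqref{eq:adm} is an affine function of $y_l$ whose coefficients are independent of $\theta$ and $l$. The same is true of the two guard terms in the second sum. The remaining terms are $\alpha$ and $\beta$ times the last two entries of $g_l(y)$. Hence
\[
u_j=A_cg_l(y)
\]
for a matrix $A_c$ independent of $\theta$ and $l$.

Since $V$ and $K$ are affine and the first entry of $g_l$ is $1$, the matrix in parentheses in \eqref{eq:contrib} is a fixed linear function of $\Gamma(y)$ when $I$ is a core. So it is constant, as it also is when $I$ is a guard. Thus the contribution to column $j\in B_c$ from any other block depends on $\theta$ only through $u_j$. The contribution from $B_c$ involves only the $u_i$ with $i\in B_c$. All these vectors depend only on $\theta_c$, and they are constant if $c=k+1$. Applying the second neural network gives \ref{it:blind}.
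\end{proof}

\begin{theorem}[Depth of products of order statistics]\label{thm:lower}
Let $k\ge1$ and $p>14k$. Suppose that a $T$-layer position-free encoder, of any size, outputs $\Pi_k(x)$ in every column for all $x\in(0,1)^p$. Then
\[
T\ge2+\log_3(2k+1).
\]
\end{theorem}

\begin{proof}
We first assume $T\ge2$. Apply Lemma~\ref{lem:hidden} to the first two layers, and regard all later quantities as functions of $\theta$. A continuous function on an open box either vanishes identically or has a fixed strict sign on a smaller open box. By shrinking $\Theta$ finitely often, we may therefore assume that each later $\ReLU$ acts either as zero or as the identity throughout $\Theta$.

We claim that after $s+2$ layers, every entry of column $j\in B_c$ is a sum of functions that each depend on at most $k_s$ parameters other than $\theta_c$. For $c=k+1$ this means at most $k_s$ parameters in all. The case $s=0$ is Lemma~\ref{lem:hidden}\ref{it:blind}.

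In the next layer, each entry of column $j$ is a linear combination of constants and of products of three factors: a value entry and a key entry from some column $i$, and a query entry from column $j$. Expand these products using the claim. Each resulting term involves at most $3k_s$ parameters besides those of the blocks of $i$ and $j$. So it involves at most $3k_s+1=k_{s+1}$ parameters other than $\theta_c$, which proves the claim.

Column $p$ lies in $B_{k+1}$, and its output is $\Pi_k(x(\theta))=\theta_1\cdots\theta_k$. The mixed finite difference in all $k$ variables annihilates every function of fewer than $k$ of them, but it does not annihilate this product. Hence $k_{T-2}\ge k$, which is the stated bound. In particular $T=2$ is impossible. So is $T=1$, since we could append a layer that copies its input.
\end{proof}

For $n>1$, we let $f_k$ and $\Pi_k$ act on the first row of $X$. Theorem~\ref{thm:lower} still applies, as one sees by setting the other rows to zero.

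\begin{corollary}[Position is worth exactly two layers]\label{cor:two}
Let $n,t\ge1$ and $p\ge7\cdot3^t-6$. The least $T$ such that every equivariant $t$-layer encoder on $\R^{n\times p}$ is a $T$-layer position-free encoder is $T=t+2$. The same holds with untied encoders in place of encoders.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound take $k=k_t$, so that $p>14k$. By Lemma~\ref{lem:poly}, $f_k$ is an equivariant $t$-layer encoder. By Theorem~\ref{thm:lower}, it needs $2+\log_3(2k_t+1)=t+2$ position-free layers.
\end{proof}

We also obtain the position-free counterpart of \cite[Theorem~3.8]{LLL}, together with its optimal depth.

\begin{corollary}\label{cor:class}
The following classes of functions $\R^{n\times p}\to\R^{m\times p}$ coincide:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item position-free encoders;
\item equivariant encoders;
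\item equivariant untied encoders;
\item equivariant max-definable functions.
\end{enumerate}
\end{corollary}

\begin{proof}
Each class is contained in the next. The last is contained in the first by Theorem~\ref{thm:known}\ref{it:HI}, Lemma~\ref{lem:poly}, and Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}[Equivariant splines as position-free encoders]\label{cor:degree}
Let $k\ge1$ and $T_k\coloneqq2+\lceil\log_3(2k+1)\rceil$.
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item Every equivariant max--min of degree $k$ is a $T_k$-layer position-free encoder.
\item Every equivariant continuous piecewise polynomial of degree at most $k$ on a finite hyperplane partition is a $(T_k+1)$-layer position-free encoder.
\end{enumerate}
If $p>14k$, then each of these two classes contains a function that needs at least $T_k$ position-free layers.
\end{corollary}

\begin{proof}
We have $k_t\ge k$ exactly when $t\ge\log_3(2k+1)$. So (i) follows from Lemma~\ref{lem:poly} and Theorem~\ref{thm:upper}. By Theorem~\ref{thm:known}\ref{it:LL}, the functions in (ii) need at most $T_{2k+1}$ layers, and $T_{2k+1}\le T_k+1$ because $4k+3\le3(2k+1)$. For the last assertion, apply Theorem~\ref{thm:lower} to $f_k$ and to the function with $\Pi_k$ in every column.
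\end{proof}

\section{Conclusion}\label{sec:conc}

For equivariant functions, the bias matrices in the construction of Lai, Lim, and Liu can be dispensed with. In the worst case this costs exactly two layers, at every depth.

\subsection{Insights}

The two bounds describe the same two layers. Lemma~\ref{lem:quad} shows what they can do: they let the members of a cluster recognize it and agree on its mean. Lemma~\ref{lem:hidden} shows what they cannot do: they cannot reveal the full shape of a guarded core to distant columns. From the third layer on, the quadrature rule lets position-free attention address individual columns, and it then keeps pace with any untied encoder.

The delay is also permanent. The number of hidden parameters that a column can combine grows at most by the rule $k\mapsto3k+1$, and an encoder with positions already attains this rate. A position-free encoder therefore has no opportunity to catch up.

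\subsection{Recommendations}

Statements about exact representation by transformers should specify whether the biases are shared across columns, since this choice changes the optimal depth even for equivariant targets. To build a position-free $\ReLU$-encoder for such a target, one may use positions freely and then apply Theorem~\ref{thm:upper}.

Our results have limits that suggest further work. The construction depends on $p$ and uses very large weights, such as $\Lambda^p$ in \eqref{eq:nodes}, and we make no claim about its numerical stability or about training. The lower bound concerns exact equality and does not exclude approximation by shallower encoders. It also requires $p$ to grow like $3^t$. We do not know whether both extra layers remain necessary when $p$ is fixed and $t$ is large.

\end{document}
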